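# Semi-parametric inference with optimal precision from adaptively collected data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the partial linear model with adaptively assigned treatments, Lin, Khamaru and Wainwright constructed an asymptotically normal estimator by standardizing each observation. Their theorem needs a polynomial lower bound on every selection probability, and their estimator can lose a polynomial factor of the information in the sample. We construct an estimator that is asymptotically normal as soon as the information diverges, at any rate. Under their assumptions, each axis of its confidence ellipsoid is asymptotically no longer than the corresponding axis of theirs. On designs that stabilize, it attains the semi-parametric efficiency bound. On every design, it loses at most a factor $\rho_n$ of the information, for any prescribed sequence with $\rho_n/\log\log n\to\infty$. This condition is sharp: no asymptotically normal estimator can guarantee a loss of $O(\log\log n)$.

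## 1 Introduction

A sequential experiment collects a random amount of information, and this amount is correlated with the noise. Standard estimators then need not be asymptotically normal, while estimators that are re-weighted to be normal use only part of the information. This paper determines how large that part can be in the partial linear model
$$y_i=\langle x_i,\theta^*\rangle+h^*(z_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Here $z_i$ is a context and $h^*$ is an unknown function. The vector $x_i\in\{e_0:=0,e_1,\dots,e_d\}\subset\mathbb R^d$ encodes one of $d+1$ arms. Arm $j$ is selected with a known probability $p_{ij}$ that depends on $z_i$ and the past.

Let $\Sigma_i$ be the conditional covariance of $x_i$, and call $S_n=\sum_{i\le n}\Sigma_i$ the *information*. We seek guarantees of the form
$$A_n(\widetilde\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\sigma^2I_d),\tag{2}$$
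where $A_n$ is computed from the data. The matrix $A_n^\top A_n$ defines the confidence ellipsoid, and we call it the *precision*. For i.i.d. data, an efficient estimator has precision asymptotic to $S_n$.

The main theorem of Lin, Khamaru and Wainwright [1] concerns their AdapTZ-PL estimator. It estimates $h^*$ from an initial sample, and then uses the set $I_2$ of the remaining $N$ rounds. The theorem gives (2) with $A_n$ equal to
$$B_n:=N^{-1/2}\sum_{i\in I_2}\Sigma_i^{1/2}.$$
It assumes sub-Gaussian noise, a consistent estimate of $h^*$, and the following condition.

**(SEL($t$))** For some $c_0>0$ and $t\in[0,1/2)$, we have $p_{ij}\ge c_0i^{-2t}$ for all $i$ and $j$.

The discussion in [1] asks for sharp lower bounds and for estimators that attain them.

### 1.1 Loss of precision under re-weighting

Take $d=1$, $t>0$ and i.i.d. contexts uniform on $[0,1]$. Let $p_{i1}=1/2$ when $z_i\le i^{-t}$, and $p_{i1}=i^{-2t}/2$ otherwise. This mimics a policy that randomizes freely only near its decision boundary. Then $S_n\asymp n^{1-t}$ in probability, whereas $B_n^2\asymp n^{1-2t}$. Thus AdapTZ-PL loses a factor $n^t$, because it gives the same variance to informative and uninformative rounds.

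### 1.2 Related work

#### 1.2.1 Adaptive linear regression

Lai and Wei [2] proved that least squares is asymptotically normal when the design is stable. Without stability, online debiasing [3, 4] gives precision within logarithmic factors of the Gram matrix. The result in [4] assumes, among other conditions, that the eigenvalues of this matrix satisfy $\log\lambda_{\max}=o(\lambda_{\min})$.

Ying, Khamaru and Zhang [5] estimate an arm mean with a loss slightly larger than a logarithm, and Lin et al. [6] extend this to a linear nuisance with non-adaptive covariates. For unrestricted regressors and $d\ge2$, the minimax risk itself carries a factor $\log n$ [4]. We get below this order by using the categorical structure of $x_i$.

#### 1.2.2 Semi-parametric inference

The i.i.d. theory for model (1) is due to Robinson [7] and Chamberlain [8]. Variance-stabilizing weights are developed in [9, 10, 11]. Leiner et al. [12] extend them to general functionals, assuming i.i.d. contexts and a polynomial bound on importance weights. Shen et al. [13] prove efficiency of unweighted estimators under directional stability, a condition that their validity result also needs.

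Our pilot estimator uses the action centering of [14, 15]. Our pooled weights follow the practice, as in [9, 11], of estimating a variance from earlier rounds. Filling in missing martingale variance with Gaussian noise is a classical device; compare the modified estimator in [5].

#### 1.2.3 Iterated-logarithm bounds

Conservative confidence intervals for a mean lose a factor of order $\log\log n$ [16], and this order is necessary [17, 18, 19]. Those lower bounds do not exclude a normal pivot with loss $C\log\log n$. Ours excludes it for every $C$, so asymptotic normality costs strictly more than coverage.

### 1.3 Our contributions and paper organization

Theorem 1 strengthens both the hypotheses and the conclusion of the main theorem of [1]. It replaces SEL($t$) by $\lambda_{\min}(S_n)\to\infty$, and sub-Gaussianity by any moment above two. It also gives three precision guarantees for a single estimator. Theorem 2 shows that the worst-case guarantee is optimal among all estimators, which answers the question of [1] in its worst-case form.

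Section 2 states these results, Section 3 treats specific designs, and Section 4 discusses limitations. The proofs are in the Supplement.

**Notation.** We write $\ell(w)=\log\log(w+e^e)$. Scalar functions, including $w\mapsto w\vee\pi$, act on symmetric matrices through their eigenvalues. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. We write $s_k(M)$ for the $k$th largest singular value and $\operatorname{sym}M=(M+M^\top)/2$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Constants $c,C$ do not depend on $n$.

## 2 Main results

### 2.1 Problem set-up

Let $\mathcal F_i$ be generated by the first $i$ triples $(z_j,x_j,y_j)$, and put $\mathcal G_i=\sigma(\mathcal F_{i-1},z_i)$. Then
$$p_{ij}=\mathbb P(x_i=e_j\mid\mathcal G_i),\qquad p_i=(p_{i1},\dots,p_{id})^\top,\qquad \Sigma_i=\operatorname{diag}(p_i)-p_ip_i^\top\preceq I.$$
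The law of $z_i$ given $\mathcal F_{i-1}$ is unknown and lies in a family $\mathcal P$. The dimension $d$ is fixed, $\theta^*$ lies in a bounded open set $\Theta$, and $h^*$ is bounded.

An estimate $\widehat h$ is computed from the first $n_1$ rounds. We set $I_2=\{n_1+1,\dots,n\}$ and $N=n-n_1$. As in the proofs of [1], we take $N\ge cn$.

### 2.2 Guarantees for the partial linear model

#### 2.2.1 Estimating the target parameter

The estimator starts from an unweighted pilot, which is accurate but need not be normal. It then takes one damped Newton step on a weighted score that is asymptotically normal. The damping is what increases the precision.

There are three inputs:

- a nondecreasing function $\rho:[0,\infty)\to[1,\infty)$ with $\rho(w)/\ell(w)\to\infty$ as $w\to\infty$;
- a tolerance $\eta=\eta_n\in(0,1)$ with $\eta_n\to0$;
- a constant $\kappa>0$.

For example, one may take $\rho=\ell^2$ and $\eta_n=1/\log n$.

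**Algorithm 1 (damped one-step estimation).**

1. *Pilot.* Compute
$$\widehat\theta=S_n^{-1}\sum_{i=1}^n(x_i-p_i)y_i,\qquad \widehat\sigma^2=\frac1N\sum_{i\in I_2}\big(y_i-\langle x_i,\widehat\theta\rangle-\widehat h(z_i)\big)^2.$$

2. *Weights.* Put $\pi=(\log N)/N$. The *local* weight of round $i$ is $(\Sigma_i\vee\pi)^{-1/2}$, and we write $T_i=(\Sigma_i\vee\pi)^{-1/2}\Sigma_i$.

   Let $W_i$ be the local weight during the first $\lceil\eta N\rceil$ rounds of $I_2$, and let $\widehat\Gamma$ be the average of $\Sigma_i$ over these rounds. If $\widehat\Gamma\succeq\kappa I$, switch to the *pooled* weight $W_i=\widehat\Gamma^{-1/2}$. Keep it as long as, with the current round $i$ included,
$$\Big\|\sum_{j\le i,\ j\text{ pooled}}(W_j\Sigma_jW_j-I)\Big\|\le\eta N,\qquad \operatorname{sym}\sum_{j=n_1+1}^iW_j\Sigma_j\succeq(1-\eta)\sum_{j=n_1+1}^iT_j.\tag{3}$$
   Use local weights in all remaining rounds, including the first round at which pooling would violate (3).

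3. *Score.* Let $\Delta_i=I-W_i\Sigma_iW_i\succeq0$ on local rounds and $\Delta_i=0$ on pooled rounds. Put $\Delta=N^{-1}\sum_{i\in I_2}\Delta_i$. With an independent $\zeta\sim\mathcal N(0,I_d)$, define
$$\Psi(\theta)=\frac1{\sqrt N}\sum_{i\in I_2}W_i(x_i-p_i)\big(y_i-\langle x_i,\theta\rangle-\widehat h(z_i)\big)+\widehat\sigma\Delta^{1/2}\zeta.$$

4. *Damped step.* Put
$$A_0=N^{-1/2}\sum_{i\in I_2}W_i\Sigma_i,\qquad D=S_n^{1/2}\rho(S_n)^{-1/2}.$$
   Take a polar decomposition $A_0D^{-1}=OP$, with $O$ orthogonal and $P\succeq0$. When $d=1$, take $O=1$. Return
$$A_n=A_0+OD,\qquad\widetilde\theta=\widehat\theta+A_n^{-1}\Psi(\widehat\theta).$$

The matrix $A_n=O(P+I)D$ is invertible whenever $S_n$ is. If $S_n$ is singular, the output is arbitrary.

#### 2.2.2 Asymptotic normality and precision

We use three assumptions.

**(NOI)** Given $(\mathcal G_i,x_i)$, the noise $\varepsilon_i$ has mean zero, variance $\sigma^2$, and $q$th absolute moment at most $C$, for some $q>2$.

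**(INF)** $\lambda_{\min}(S_n)\to\infty$ in probability.

**(NUI)** $\sup_{P\in\mathcal P}\|\widehat h-h^*\|_{L^2(P)}\to0$ in probability.

Condition NUI is the one used in [1], and the other two are weaker than their counterparts there. In particular, INF allows selection probabilities equal to zero and imposes no rate.

**Theorem 1.** *Under NOI, INF and NUI, we have $\widehat\sigma\to\sigma$ in probability and*
$$A_n(\widetilde\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\sigma^2I_d).$$
*The precision has the following properties.*

*(a) Whenever $S_n$ is invertible,*
$$A_n^\top A_n\succeq S_n\,\rho(S_n)^{-1}\succeq S_n/\rho(n).$$

*(b) Under SEL($t$), for all large $n$ the estimator is non-randomized and*
$$s_k(A_n)\ge(1-\eta_n)\,s_k(B_n),\qquad k=1,\dots,d.$$
*If pooling is switched off by taking $\kappa>1$, then $A_n^\top A_n\succeq B_n^2+S_n/\rho(n)$.*

*(c) Suppose that $\max_{k\le n}\|S_k-k\Gamma\|=o_p(n\eta_n^3)$ for a fixed matrix $\Gamma\succ\kappa I$. Then $A_n/\sqrt N\to\Gamma^{1/2}$ in probability, and*
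$$\sqrt N(\widetilde\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\sigma^2\Gamma^{-1}).$$

See Section A.1 for the proof.

**Interpretation.** The user does not need to know whether the design is stable, since the limit (2) holds either way. When $d=1$, the estimator is essentially an average of the root of $\Psi$ and the pilot, with weights $A_0$ and $D$. The weight $D$ is just small enough for the pilot's non-normal error to vanish from the pivot. When $D\gg A_0$, normality therefore comes from a Gaussian term that dominates the pilot's error. Theorem 2 shows that this worst-case cost cannot be avoided.

**Uniformity.** The proof allows the model and the design to vary with $n$, provided that the constants stay fixed and INF and NUI hold along the sequence. Hence the convergence is uniform over any class on which the assumptions hold uniformly.

### 2.3 Fixed direction inference

The same damping improves any scalar pivot, including the fixed-direction estimator of [1].

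**Corollary 1.** *Assume NOI and INF, and fix $u\ne0$. Suppose that $a_n(\theta_u^\circ-\langle u,\theta^*\rangle)\xrightarrow{d}\mathcal N(0,\sigma^2)$ for statistics $\theta_u^\circ$ and $a_n\ge0$. Put $b_n=1/\|D^{-1}u\|$ and*
$$\widetilde\theta_u=\frac{a_n\theta_u^\circ+b_n\langle u,\widehat\theta\rangle}{a_n+b_n}.$$
*Then $(a_n+b_n)(\widetilde\theta_u-\langle u,\theta^*\rangle)\xrightarrow{d}\mathcal N(0,\sigma^2)$, and*
$$(a_n+b_n)^{-2}\le\min\big\{a_n^{-2},\ \rho(n)\,u^\top S_n^{-1}u\big\}.$$

See Section A.2 for the proof.

### 2.4 Lower bounds

Fix $t\in(0,1/2)$. Let $\mathfrak M_t$ be the class of models with the following properties:

- $h^*=0$, and the noise is i.i.d. standard normal;
- each $z_i\in\{0,1\}$ is a measurable function of the earlier observations;
- $p_{i1}=1/2$ if $z_i=1$, and $p_{i1}=i^{-2t}/2$ if $z_i=0$;
- the other $d$ arms share the remaining probability equally.

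A member of $\mathfrak M_t$ is specified by $\theta^*\in\Theta$ and a rule for the contexts, neither of which depends on $n$. Every member satisfies the assumptions of [1], with $\widehat h=0$. Below, a *procedure* is any sequence of possibly randomized statistics $(\widetilde\theta,A_n)$.

**Theorem 2.** *Let $\rho_n>0$ be deterministic. Each of the following conditions implies that $\rho_n/\log\log n\to\infty$.*

*(a) For some $d\ge1$, there is a procedure such that, under every fixed member of $\mathfrak M_t$,*
$$\|A_n(\widetilde\theta-\theta^*)\|^2\xrightarrow{d}\chi_d^2\qquad\text{and}\qquad\mathbb P(A_n^\top A_n\succeq S_n/\rho_n)\to1.$$

*(b) Take $d=1$, no contexts, $h^*=0$ and standard normal noise. For the fully known designs of Section A.4, which depend on $n$ and satisfy SEL($t$), there is a procedure with $A_n\ge0$ such that, uniformly over $\theta\in\Theta$,*
$$\sup_x\big|\mathbb P_\theta\big(A_n(\widetilde\theta-\theta)\le x\big)-\Phi(x)\big|\to0\qquad\text{and}\qquad\mathbb P_\theta(A_n^2\ge S_n/\rho_n)\to1.$$

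See Sections A.3 and A.4 for the proofs.

Part (a) assumes only pointwise convergence, and only for the coverage of ellipsoids. Part (b) shows that the threshold remains when everything except $\theta^*$ is known.

Conversely, if $\rho_n/\log\log n\to\infty$, then Theorem 1 applies with $\rho(w)=1\vee\inf_{n\ge w}\rho_n$. So in the model of [1], for any $t\in(0,1/2)$, **an asymptotically normal estimator with guaranteed precision $S_n/\rho_n$ exists if and only if $\rho_n/\log\log n\to\infty$.**

At such small losses, the worst-case convergence to normality is slow for every procedure.

**Proposition 1.** *Let $d=1$ and $A_n\ge0$. Suppose that, uniformly over $\mathfrak M_t$, we have $\mathbb P(A_n^2\ge S_n/\rho_n)\to1$ and the Kolmogorov distance from $A_n(\widetilde\theta-\theta^*)$ to $\mathcal N(0,1)$ is at most $1/\log n$. Then $\liminf\rho_n/\log n>0$.*

See Section A.5 for the proof.

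## 3 Some consequences for specific designs

In this section we assume NOI and NUI, and take $\rho=\ell^2$ and $\eta_n=1/\log n$.

### 3.1 Randomization near a decision boundary

For the design of Section 1.1, AdapTZ-PL gives intervals of width of order $n^{t-1/2}$. Theorem 1(a) gives width $O_p(n^{(t-1)/2}\log\log n)$. As $t\uparrow1/2$, the first exponent tends to $0$ and the second tends to $-1/4$.

### 3.2 A fixed contextual policy

Suppose that the contexts are i.i.d., that $p_i=p(z_i)$, and that $\Gamma=\mathbb E\Sigma_1\succ\kappa I$. The deviation in Theorem 1(c) is $O_p(\sqrt n)$ by Kolmogorov's inequality. With $n_1=o(n)$, our estimator therefore attains the efficiency bound $\sigma^2\Gamma^{-1}$ of [8].

The asymptotic covariance of AdapTZ-PL is $\sigma^2(\mathbb E\Sigma_1^{1/2})^{-2}$. It equals the bound only when $\Sigma_1$ is almost surely constant.

### 3.3 Logarithmic exploration

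Suppose that $p_{ij}\ge c_0/i$, a rate excluded by SEL($t$). Inequality (5) below gives $\lambda_{\min}(S_n)\ge c\log n$. Theorem 1 then provides asymptotically exact ellipsoids of diameter $O\big((\log\log\log n)/\sqrt{\log n}\big)$.

## 4 Discussion

We have identified the worst-case cost of asymptotic normality in model (1). One estimator attains it while remaining efficient on designs that stabilize.

Several questions remain. Theorem 2 is a worst-case result and does not give an efficiency bound for each unstable design. Theorem 1(c) involves a user-chosen constant $\kappa$ and a rate of stabilization, although these may be chosen arbitrarily small and arbitrarily slow. The estimator is randomized when a locally weighted round has $\lambda_{\min}(\Sigma_i)<\pi$. Finally, we have not treated growing $d$, nonlinear links or unknown selection probabilities.

## References

1. L. Lin, K. Khamaru and M. J. Wainwright. Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.
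2. T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 1982.
3. Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. arXiv:1712.06695.
4. K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
5. M. Ying, K. Khamaru and C.-H. Zhang. Adaptive linear estimating equations. arXiv:2307.07320.
6. L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
7. P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica* 56, 1988.
8. G. Chamberlain. Efficiency bounds for semiparametric regression. *Econometrica* 60, 1992.
9. A. Luedtke and M. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44, 2016.
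10. V. Hadad, D. Hirshberg, R. Zhan, S. Wager and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118, 2021.
11. A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus and M. van der Laan. Post-contextual-bandit inference. arXiv:2106.00418.
12. J. Leiner, A. Bibaut, N. Kallus, A. Ramdas and K. Khamaru. Adaptive inference for functionals of M-estimands. arXiv:2609.39274.
13. Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
14. K. Greenewald, A. Tewari, P. Klasnja and S. Murphy. Action centered contextual bandits. arXiv:1711.03596.
15. A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. arXiv:1803.04204.
16. S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49, 2021.
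17. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 1964.
18. A. Kirichenko and P. Grünwald. Minimax rates without the fixed sample size assumption. arXiv:2006.11170.
19. V. Vovk and R. Wang. Confidence intervals for causal effects in sequential decision making. arXiv:2605.25687.
20. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
21. D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
22. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.

# Supplement

## A Proofs of the main results

### A.1 Proof of Theorem 1

Write $v_i=W_i(x_i-p_i)$ and $J=N^{-1/2}\sum_{i\in I_2}v_ix_i^\top$. We use two lemmas, proved in Section B.

**Lemma 1.** *Under NOI and INF, $\ \big\|\ell(S_n)^{-1/2}S_n^{1/2}(\widehat\theta-\theta^*)\big\|=O_p(1)$.*

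**Lemma 2.** *Under NOI, INF and NUI, we have $\widehat\sigma\to\sigma$ in probability, $\Psi(\theta^*)\xrightarrow{d}\mathcal N(0,\sigma^2I_d)$, and $J-A_0=O_p(1)$.*

**Normality.** Both $\ell(w)/w$ and $\ell(w)/\rho(w)$ tend to zero. Lemma 1 and INF therefore give
$$\widehat\theta-\theta^*=o_p(1),\qquad D(\widehat\theta-\theta^*)=o_p(1).\tag{4}$$
Since $\Psi(\widehat\theta)=\Psi(\theta^*)-J(\widehat\theta-\theta^*)$, we have
$$A_n(\widetilde\theta-\theta^*)=\Psi(\theta^*)+(A_0-J)(\widehat\theta-\theta^*)+OD(\widehat\theta-\theta^*).$$
By Lemma 2 and (4), the first term has the stated limit and the other two are $o_p(1)$.

**Part (a).** Since $P\succeq0$,
$$A_n^\top A_n=D(P+I)^2D\succeq DP^2D+D^2=A_0^\top A_0+S_n\rho(S_n)^{-1}.$$
Also $S_n\preceq nI$ and $\rho$ is nondecreasing, so $S_n\rho(S_n)^{-1}\succeq S_n/\rho(n)$.

**Part (b).** For $a\in\mathbb R^d$, put $a_0=0$. Then
$$a^\top\Sigma_ia=\min_{b\in\mathbb R}\sum_{j=0}^dp_{ij}(a_j-b)^2\ge\frac{\min_jp_{ij}}{d+1}\|a\|^2.\tag{5}$$
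Under SEL($t$) and for large $n$, this gives $\Sigma_i\succeq\pi I$ for all $i\le n$. Hence $T_i=\Sigma_i^{1/2}$ and $\Delta=0$, so there is no randomization.

Local rounds preserve both inequalities in (3), so these always hold at $i=n$. In particular, $\operatorname{sym}A_0\succeq(1-\eta)B_n$. For a unit vector $a$ in the span of the top $k$ eigenvectors of $B_n$,
$$\|A_na\|\ge\|A_0a\|\ge a^\top A_0a\ge(1-\eta)s_k(B_n).$$
The Courant–Fischer formula gives the bound on $s_k(A_n)$.

If $\kappa>1$, then no round is pooled and $A_0=B_n$. The last claim follows from the display in part (a).

**Part (c).** Let $H_k$ be the sum of $\Sigma_j$ over the $k$ rounds that follow the initial segment of $I_2$. The hypothesis gives
$$\widehat\Gamma-\Gamma=o_p(\eta^2),\qquad\delta:=\max_k\|H_k-k\widehat\Gamma\|=o_p(N\eta^2).$$
Work on the event $\widehat\Gamma\succeq\kappa I$, whose probability tends to one. On this event,
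$$\|\widehat\Gamma^{-1/2}H_k\widehat\Gamma^{-1/2}-kI\|\le\delta/\kappa,\qquad\|\widehat\Gamma^{-1/2}H_k-k\widehat\Gamma^{1/2}\|\le\delta/\sqrt\kappa.$$
Summing over the same $k$ rounds, we also have
$$\Big(\sum_j\Sigma_j^{1/2}\Big)^2\preceq kH_k\preceq\Big(k\widehat\Gamma^{1/2}+\frac{\delta}{2\sqrt\kappa}I\Big)^2.$$
The square root is operator monotone and $T_j\preceq\Sigma_j^{1/2}$. Hence
$$\sum_jT_j\preceq k\widehat\Gamma^{1/2}+\frac{\delta}{2\sqrt\kappa}I.$$

Pooling these $k$ rounds thus reduces the slack in the second inequality of (3) by at most $\frac{3\delta}{2\sqrt\kappa}I$. Since $T_j\succeq\Sigma_j$, the initial segment supplies slack at least $\kappa\eta^2NI$. So with probability tending to one, neither inequality in (3) is ever violated.

It follows that $A_0/\sqrt N\to\Gamma^{1/2}$ in probability, because the initial segment contributes $o(1)$ to this ratio. Finally, $\|D\|^2\le n/\rho(\lambda_{\min}(S_n))=o_p(N)$. Slutsky's theorem completes the proof. ∎

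### A.2 Proof of Corollary 1

The new pivot differs from the given one by $b_n\langle u,\widehat\theta-\theta^*\rangle$. In absolute value this is at most $\|D(\widehat\theta-\theta^*)\|$, which is $o_p(1)$ by (4). The bound on the normalization follows from $D^{-2}\preceq\rho(n)S_n^{-1}$. ∎

### A.3 Proof of Theorem 2(a)

In both parts of Theorem 2, we suppose that $\rho_n\le C\log\log n$ for all $n$ in an infinite set $\mathcal S$, and derive a contradiction. Put
$$K=\lfloor\sqrt{\log n}\rfloor,\qquad Q=\lceil\log n\rceil,\qquad L_k=\lceil n^{1-t}\rceil Q^k\quad(0\le k\le K).$$
For large $n$,
$$\sum_{k\le K}L_k=o(n),\qquad\sum_{j=0}^{k-1}L_j\le\frac{2L_k}Q,\qquad\sum_{i\le n}i^{-2t}=o(L_0).\tag{6}$$

For part (a), we construct three nearly indistinguishable mixtures of models. Under them the pivot is approximately $X-V$, $X$ and $X+V$, with $V$ bounded away from zero. The parallelogram law then gives the contradiction.

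**Construction of one stage.** Fix $\theta_2^*,\dots,\theta_d^*$, and draw $\mu=\theta_1^*$ uniformly from an interval on which $\theta^*\in\Theta$. Suppose that the joint law of $\mu$ and the first $n'$ rounds has been defined. We extend it to a much larger horizon $n\in\mathcal S$.

Put $m=\lfloor\sqrt K\rfloor$ and define $u$ by $\bar\Phi(u)=m/K$. Then $u^2\sim\frac12\log\log n$. Let $\mathcal I_1=(u,\infty)$ and $\mathcal I_{-1}=(-\infty,-u)$. Let $\mathcal I_0$ be the interval centered at zero with normal probability $m/K$. Independently of everything else, draw $s$ uniformly from $\{-1,0,1\}$ and $R$ uniformly from $\{1,\dots,m\}$.

After round $n'$, form consecutive blocks of lengths $L_1,\dots,L_K$. For each round of the stage, draw in advance the arm that would be selected under each of the two contexts. Let $\nu_k$ count the rounds of block $k$ whose context-1 arm is arm 1. Let $U_k$ be the sum of the noises in those rounds divided by $\sqrt{\nu_k}$, with $U_k=0$ if $\nu_k=0$.

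Call block $k$ a *hit* if $U_k\in\mathcal I_s$. Let $T$ be the index of the $R$th hit, and put $T=K$ if there is none. Set $z_i=1$ until the end of block $T$, and $z_i=0$ from then until round $n$. For fixed $(\mu,s,R)$, each context is a function of the earlier observations.

With probability tending to one, $\nu_k\ge L_k/4$ for every $k$, and at most $L_0$ of the context-0 arms equal arm 1. We condition on advance draws with these properties; their law does not depend on $s$. The $U_k$ are then i.i.d. standard normal and independent of $\mu$ and the first $n'$ rounds.

**Step 1: the stopping index is nearly uniform.** Fix $s$, and let $\gamma_k$ be the standard normal law on $\mathbb R^k$. On the event that the $R$th hit exists, the law of $(T,U_1,\dots,U_T)$ at $T=k$ is
$$\frac1m\,\mathbf 1\{U_k\in\mathcal I_s\}\,\mathbf 1\{\text{at most $m$ hits among blocks }1,\dots,k\}\,d\gamma_k.$$
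Deleting the second indicator gives a probability measure. Under it, $T$ is uniform on $\{1,\dots,K\}$, the variable $U_T$ is a standard normal conditioned on $\mathcal I_s$, and the earlier $U_j$ are unconditioned.

The total variation distance between the two laws is at most the probability that the $R$th hit does not exist. With $H\sim\mathrm{Bin}(K,m/K)$, this probability is $\mathbb E(m-H)_+/m\le m^{-1/2}$. We may therefore work under the modified law, with the remaining variables generated as before.

**Step 2: the data do not reveal $U_T$.** Let $\mu'=\mu+U_T/\sqrt{\nu_T}$, which is the mean response of arm 1 in block $T$. Condition on $T=k$ and $U_T=v$, with $|v|\le2u$. We claim that the law of $(\mu',\text{data})$ is within $o(1)$ in total variation of its law at $v=0$, uniformly in $k$, $v$ and the advance draws.

The pair consisting of $\mu$ and the first $n'$ rounds has a density with respect to a product of Lebesgue and counting measures. This density does not depend on $n$. Passing from $\mu$ to $\mu'$ translates it by $v/\sqrt{\nu_k}=o(1)$, which changes it by $o(1)$ in $L^1$.

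Now condition also on $\mu'$ and the first $n'$ rounds. The responses in block $k$ have a law free of $v$, because Gaussian residuals are independent of the sample mean. By (6), the stage contains at most $2L_k/Q$ other responses of arm 1. These are independent normal variables whose means are shifted by $-v/\sqrt{\nu_k}$. The responses of the other arms are unaffected. The Kullback–Leibler divergence is thus at most $4v^2/Q=o(1)$, and Pinsker's inequality proves the claim.

Define
$$\theta'=(\mu',\theta_2^*,\dots,\theta_d^*),\qquad X=A_n(\widetilde\theta-\theta'),\qquad V=\frac{u\,A_ne_1}{\sqrt{\nu_T}}.$$
Then
$$A_n(\widetilde\theta-\theta^*)=X+(U_T/u)V.\tag{7}$$
A standard normal conditioned on $\mathcal I_s$ and divided by $u$ tends to $s$ in probability. Steps 1 and 2 therefore give the following.

$(\ast)$ Given $s$, the law of $(U_T,X,V)$ is within $o(1)$ in total variation of a product law. Its first factor is the standard normal conditioned on $\mathcal I_s$. Its second factor, the law of $(X,V)$, does not depend on $s$.

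**Step 3: concatenating the stages.** Repeat the construction with a fresh pair $(s,R)$ at each stage. Choose the $j$th horizon in $\mathcal S$ so large that the error in $(\ast)$ is at most $1/j$.

Each value of $\mu$ and of the whole sequence of pairs $(s,R)$ specifies one fixed member of $\mathfrak M_t$. For bounded continuous $\varphi$, the conditional expectation of $\varphi(\|A_n(\widetilde\theta-\theta^*)\|^2)$ given these variables therefore converges to $\mathbb E\varphi(\chi^2_d)$. By bounded convergence, it also converges in $L^1$.

Each value of the current $s$ has probability $1/3$. Hence the $\chi_d^2$ limit holds along the chosen horizons conditionally on each such value. The same argument applies to the precision bound. Since $(S_n)_{11}\ge L_T/4\ge\nu_T/4$, with probability tending to one we have
$$\|V\|^2\ge\frac{u^2}{4\rho_n}\ge c>0.$$

Under the common law in $(\ast)$, the right side of (7) is tight for both $s=0$ and $s=1$. Subtracting shows that $V$ is tight, and hence so is $X$. A subsequential limit $(X,V)$ satisfies $\|V\|^2\ge c$ and $\|X+sV\|^2\sim\chi_d^2$ for $s=-1,0,1$. Taking expectations in
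$$\|X+V\|^2+\|X-V\|^2=2\|X\|^2+2\|V\|^2$$
gives $\mathbb E\|V\|^2=0$, a contradiction. ∎

### A.4 Proof of Theorem 2(b)

Here we show that a loss of $O(\log\log n)$ forces the pivot to have a Poisson-type tail. By translation, assume that $0\in\Theta$. All limits are along $\mathcal S$.

**The design.** Use consecutive blocks of lengths $L_1,\dots,L_K$, and put $\theta_k=(8\log K/L_k)^{1/2}$. Start with $p_{i1}=1/2$. Within block $k$, run Wald's one-sided test of $0$ against $\theta_k$. That is, raise an alarm when the running sum of $x_i(\theta_ky_i-\theta_k^2/2)$ over that block reaches $\log K$.

After the first alarm, or after block $K$ if there is none, use $p_{i1}=i^{-2t}/2$. Let $E_k$ be the event of an alarm in block $k$, and put $E_{<k}=\bigcup_{j<k}E_j$. The maximal inequality for nonnegative martingales gives $\mathbb P_0(E_k)\le1/K$.

**Likelihood ratios.** All estimates below are uniform in $k$. Under $\mathbb P_{\theta_k}$, the increments of the test in block $k$ are i.i.d., with mean $\theta_k^2/4=2(\log K)/L_k$ and variance at most $\theta_k^2$. Their maximum is $o_p(1)$. Suppose that block $k$ is reached. By Kolmogorov's inequality, with probability $1-o(1)$ the alarm is raised in that block, after at least $L_k/4$ rounds and with overshoot $o(1)$.

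Next consider the rounds that precede block $k$ or follow the switch to $p_{i1}=i^{-2t}/2$. By (6), they contain at most $2L_k/Q$ pulls of arm 1 in expectation. Under $\mathbb P_{\theta_k}$, their contribution to $\log(d\mathbb P_{\theta_k}/d\mathbb P_0)$ has $L^1$ norm $O(\sqrt{\log K/Q})=o(1)$.

Outside an event of $\mathbb P_{\theta_k}$-probability $o(1)$, one of two things therefore happens:

- $E_{<k}$ occurs and $d\mathbb P_{\theta_k}/d\mathbb P_0=1+o(1)$;
- $E_k$ occurs, $S_n\ge L_k/16$, and $d\mathbb P_{\theta_k}/d\mathbb P_0=K(1+o(1))$.

Consequently, uniformly over events $F$,
$$\mathbb P_{\theta_k}(F\cap E_{<k})\le\mathbb P_0(F\cap E_{<k})+o(1),\qquad\mathbb P_{\theta_k}(F\cap E_k)\le K\,\mathbb P_0(F\cap E_k)+o(1).\tag{8}$$

**A recursion for the tail.** Write $Z_\theta=A_n(\widetilde\theta-\theta)$, so that $Z_0=Z_{\theta_k}+A_n\theta_k\ge Z_{\theta_k}$. On $E_k$, outside an event of $\mathbb P_{\theta_k}$-probability $o(1)$,
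$$A_n\theta_k\ge\sqrt{\frac{\log K}{2\rho_n}}\ge a$$
for some constant $a>0$. Define $g_k(x)=\mathbb P_{\theta_k}(E_k,\ Z_{\theta_k}>x)$. Then
$$\begin{aligned}g_k(x)&\ge\bar\Phi(x)-\mathbb P_0(E_{<k},\ Z_0>x)-o(1)\\&\ge\sum_{j\ge k}\mathbb P_0(E_j,\ Z_0>x)-o(1)\\&\ge\frac1K\sum_{j\ge k}g_j(x-a)-o(1).\end{aligned}$$
The first line uses normality at $\theta_k$ and the first bound in (8). The second uses normality at $0$. The third uses the second bound in (8) and the lower bound on $A_n\theta_j$.

The first line also gives $g_k(0)\ge1/4-o(1)$ for $k\le K/4$. Iterating the recursion a fixed number $r$ of times yields
$$g_1(ra)\ge K^{-r}\sum_{1\le j_1\le\dots\le j_r\le K/4}g_{j_r}(0)-o(1)\ge\frac{4^{-r-1}}{r!}-o(1).$$
Normality at $\theta_1$ gives $g_1(ra)\le\bar\Phi(ra)+o(1)$. Hence $4^{-r-1}/r!\le e^{-r^2a^2/2}$ for every $r$, which is false for large $r$. ∎

### A.5 Proof of Proposition 1

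Put $\delta=1/\log n$. Let $k_j=4^jL_0$ for $1\le j\le r$, where $r=\lfloor\log_4(n/L_0)\rfloor\asymp\log n$. Write $\mathbb E^{(j)}$ for expectation under the context rule $z_i=\mathbf 1\{i\le k_j\}$, which we call rule $j$. Let $Z$ be the pivot and let $f$ be truncation to $[-1,1]$. Under every member of $\mathfrak M_t$, we have $|\mathbb Ef(Z)|\le2\delta$.

Fix $\theta^*$, and put
$$G_j=\mathbb E^{(j)}[f(Z)\mid\mathcal F_{k_j}]-\mathbb E^{(r)}[f(Z)\mid\mathcal F_{k_j}].$$
This is a function of the first $k_j$ rounds, whose law is the same under both rules. For $F\in\mathcal F_{k_j}$, the class $\mathfrak M_t$ contains the rule that follows rule $j$ on $F$ and rule $r$ otherwise. Comparing it with rule $r$ gives $|\mathbb E[G_j\mathbf 1_F]|\le4\delta$. Hence $\mathbb E|G_j|\le8\delta$.

Let $U_j=(2/k_j)^{1/2}\sum_{i\le k_j}x_i\varepsilon_i$. Its fourth moment is bounded and $|G_j|\le2$, so Hölder's inequality gives
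$$\big|\mathbb E^{(j)}[f(Z)U_j]-\mathbb E^{(r)}[f(Z)U_j]\big|\le C\delta^{3/4}.\tag{9}$$

Now average over $\theta^*$ with a smooth density $\varpi$ compactly supported in $\Theta$. Integrating by parts in $\theta^*$, as in the van Trees inequality [20], gives for large $n$
$$\mathbb E^{(j)}\Big[f(Z)\Big(\sum_{i\le n}x_i\varepsilon_i+\frac{\varpi'}{\varpi}(\theta^*)\Big)\Big]=\mathbb E^{(j)}\big[A_n\mathbf 1\{|Z|<1\}\big]\ge\frac12\sqrt{\frac{k_j}{4\rho_n}}.$$
The rounds after $k_j$ contribute $O(n^{1/2-t})$ to the sum in $L^2$. Dividing by $\sqrt{k_j/2}$, we obtain
$$\mathbb E^{(j)}[f(Z)U_j]\ge(8\rho_n)^{-1/2}-O(n^{-t/2}).$$
Combine this with (9) and sum over $j$. Since $\mathbb E^{(r)}[U_jU_l]=2^{-|j-l|}$,
$$r\big((8\rho_n)^{-1/2}-C\delta^{3/4}\big)\le\mathbb E^{(r)}\Big[f(Z)\sum_jU_j\Big]\le\sqrt{3r}.$$
Thus $\rho_n^{-1/2}=O((\log n)^{-1/2})$. ∎

## B Auxiliary lemmas

### B.1 Proof of Lemma 1

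We write $S_n$ as the Laplacian of a weighted graph on the arms. This reduces the vector martingale to finitely many scalar ones.

**Decomposition along edges.** Let $x_{ij}=\mathbf 1\{x_i=e_j\}$. For an edge $f=(j,k)$ with $0\le j<k\le d$, define
$$b_f=e_j-e_k,\qquad\psi_{if}=x_{ij}p_{ik}-x_{ik}p_{ij},\qquad w_{if}=p_{ij}p_{ik},\qquad\omega_f=\sum_{i\le n}w_{if}.$$
Since $\sum_jx_{ij}=\sum_jp_{ij}=1$, we have
$$x_i-p_i=\sum_f\psi_{if}b_f,\qquad\Sigma_i=\sum_fw_{if}b_fb_f^\top.$$
Moreover $\mathbb E[\psi_{if}y_i\mid\mathcal G_i]=w_{if}\langle b_f,\theta^*\rangle$, because the terms in $h^*(z_i)$ cancel. Put $\xi_{if}=\psi_{if}y_i-w_{if}\langle b_f,\theta^*\rangle$ and $M_f=\sum_{i\le n}\xi_{if}$. Then
$$S_n(\widehat\theta-\theta^*)=\sum_fM_fb_f.\tag{10}$$
For $\alpha\in\{2,q\}$,
$$\mathbb E[|\psi_{if}|^\alpha\mid\mathcal G_i]=p_{ij}p_{ik}^\alpha+p_{ik}p_{ij}^\alpha\le w_{if}.$$
The $q$th moment of $y_i$ given $(\mathcal G_i,x_i)$ is bounded. Hence $\mathbb E[|\xi_{if}|^\alpha\mid\mathcal G_i]\le Cw_{if}$.

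**A scalar bound.** Let $g(w)=\sqrt{(1+w)\ell(w)}$. We show by the usual peeling argument that
$$\max_f\,|M_f|/g(\omega_f)=O_p(1).\tag{11}$$
Freedman's inequality [21] applies to a martingale with increments bounded by $b$ and total conditional variance at most $v$. It states that the absolute value of the martingale exceeds $x$ with probability at most $2\exp\{-x^2/(2v+2bx/3)\}$.

Fix $f$ and $a\ge1$. For each integer $r\ge0$, put
$$\beta_r=\sqrt{\log(r+3)},\qquad\tau_r=a2^{r/2}/\beta_r,\qquad\Lambda_r=a^22^{r/2}\beta_r.$$
Consider the martingale differences $\xi_{if}\mathbf 1\{\sum_{l\le i}w_{lf}\le2^r\}$; the indicator is $\mathcal G_i$-measurable. Split each difference according to whether $|\xi_{if}|\le\tau_r$, and center both parts conditionally on $\mathcal G_i$.

The bounded part has increments at most $2\tau_r$ and total conditional variance at most $C2^r$. Its sum exceeds $\Lambda_r$ in absolute value with probability at most $2(r+3)^{-ca}$.

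The sum of the other part has $L^1$ norm at most $C2^r\tau_r^{1-q}$. It exceeds $\Lambda_r$ in absolute value with probability at most $Ca^{-1-q}2^{r(1-q/2)}\beta_r^{q-2}$.

The sum of these probabilities over $r$ tends to zero as $a\to\infty$, uniformly in $n$. Outside the exceptional events, take the least $r\ge0$ with $2^r\ge\omega_f$. Then $|M_f|\le2\Lambda_r\le Ca^2g(\omega_f)$, which proves (11).

**From edges to eigenvectors.** Work on the event $S_n\succeq I$, whose probability tends to one. We use the maximum principle for electrical networks.

Fix $f=(j,k)$, put $\phi=S_n^{-1}b_f$, and set $\phi_0=0$. Up to an additive constant, $(\phi_0,\dots,\phi_d)$ is the unique minimizer of
$$\frac12\sum_{l<l'}\omega_{(l,l')}(\phi_l-\phi_{l'})^2-(\phi_j-\phi_k).$$
Truncating every coordinate to $[\phi_k,\phi_j]$ does not increase this function. So every coordinate, including $\phi_0=0$, lies in that interval. Its length $R=\langle b_f,\phi\rangle$ satisfies $R=\phi^\top S_n\phi\ge\omega_fR^2$. Hence $\|\phi\|_\infty\le1/\omega_f$.

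Let $v$ be a unit eigenvector of $S_n$ with eigenvalue $\lambda\ge1$. Then $\langle b_f,v\rangle=\lambda\langle\phi,v\rangle$, and so
$$|\langle b_f,v\rangle|\le\min\{\sqrt2,\ \sqrt d\,\lambda/\omega_f\}.$$
The function $g$ is increasing and $g(w)/w$ is decreasing. Therefore $g(\omega_f)\min\{1,\lambda/\omega_f\}\le g(\lambda)$. By (10) and (11),
$$\lambda\,|\langle v,\widehat\theta-\theta^*\rangle|\le O_p(1)\,g(\lambda)\le O_p(1)\sqrt{2\lambda\,\ell(\lambda)},$$
with the same $O_p(1)$ factor for all eigenvectors. Dividing by $\sqrt{\lambda\ell(\lambda)}$, squaring and summing over an eigenbasis proves the lemma. ∎

### B.2 Proof of Lemma 2

Each $W_i$ is $\mathcal G_i$-measurable, since the checks in (3) involve only $\Sigma_j$ with $j\le i$. Hence
$$\mathbb E[v_i\mid\mathcal G_i]=0,\qquad\mathbb E[\|v_i\|^2\mid\mathcal G_i]\le d(1\vee\kappa^{-1}),\qquad\|v_i\|^2\le2(\pi^{-1}\vee\kappa^{-1}).\tag{12}$$

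**The Jacobian.** We have $\mathbb E[v_ix_i^\top\mid\mathcal G_i]=W_i\Sigma_i$. By orthogonality of martingale differences and (12), the squared Frobenius norm of $J-A_0$ has bounded expectation.

**The nuisance term.** Put $r_i=(\widehat h-h^*)(z_i)$, and consider the two quantities
$$\Big\|N^{-1/2}\sum_{i\in I_2}v_ir_i\Big\|^2\qquad\text{and}\qquad N^{-1}\sum_{i\in I_2}r_i^2.$$
By (12), the conditional expectation of each given $\mathcal F_{n_1}$ is at most $C\sup_{P\in\mathcal P}\|\widehat h-h^*\|_{L^2(P)}^2$. Both are therefore $o_p(1)$, by NUI and the conditional Markov inequality.

**The variance estimate.** The martingale differences $\varepsilon_i^2-\sigma^2$ have bounded moments of order $q/2>1$. Hence $N^{-1}\sum_{i\in I_2}\varepsilon_i^2\to\sigma^2$ in probability. Lemma 1 shows that $\widehat\theta$ is consistent. The triangle inequality for the empirical $L^2$ norm now gives $\widehat\sigma\to\sigma$ in probability.

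**The main term.** Since $0\preceq\Delta\preceq I$, it remains to treat
$$N^{-1/2}\sum_{i\in I_2}v_i\varepsilon_i+\sigma\Delta^{1/2}\zeta.$$
Let $\zeta_i$ be i.i.d. $\mathcal N(0,I_d)$ vectors, independent of the data. Conditioning on the data shows that this term has the same law as $N^{-1/2}\sum_{i\in I_2}u_i$, where
$$u_i=v_i\varepsilon_i+\sigma\Delta_i^{1/2}\zeta_i.$$

Given $\mathcal G_i$ and $(\zeta_j)_{j<i}$, the vector $u_i$ has mean zero and covariance $\sigma^2(W_i\Sigma_iW_i+\Delta_i)$. This covariance equals $\sigma^2I$ on local rounds. By the first inequality in (3), its average over $I_2$ is within $\sigma^2\eta$ of $\sigma^2I$. Also, (12) and NOI give
$$N^{-q/2}\sum_{i\in I_2}\mathbb E\|u_i\|^q\le C(N\pi)^{1-q/2}\to0.$$

The martingale central limit theorem [22, Corollary 3.1] gives a normal limit for an array whose total conditional variance converges to a constant and which satisfies the conditional Lindeberg condition. The last display implies that condition. Applying the theorem to each linear functional gives the limit $\mathcal N(0,\sigma^2I_d)$. ∎
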